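# A Maximaxmax Problem for the Torsion of Narrow Reinforced Plates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a stiffening reinforcement can *increase* the maximal gap of a partially hinged plate of length $\pi$ and width $2\ell$, under forces bounded by one. With no reinforcement this gap is $O(\ell^2)$. Suppose that the reinforcement is symmetric with respect to the midspan and multiplies the rigidity by $1+d$, with $d$ below an explicit threshold (about $7.37$ for Poisson ratio $0.2$). We prove that, as $\ell\to0$, the largest gap is asymptotic to
$$\frac{\sqrt3\,\pi^3}{64}\Big(1-\frac1{\sqrt{1+d}}\Big)^2\ell .$$
This value is approached precisely by the sets which resemble fine ribs at $60^\circ$ to the axis. Neither assumption can be dropped, and we give two-sided bounds of order $\ell$ without them. As a consequence, a conjecture of Berchio, Buoso, Gazzola and Zucco on the worst force fails for their stiffening model.

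## 1. Introduction

The deck of a bridge sags under its own weight, and it twists when one side carries more load than the other. Stiff members are added in order to limit the twisting. However, a member which crosses the deck obliquely converts part of the sagging into twisting. Since a long narrow deck sags far more than it twists, this side effect may outweigh the benefit.

We use the partially hinged plate of [10] and measure its torsion by the *gap function* of [3], the difference between the displacements of the two free edges. Berchio, Buoso, Gazzola and Zucco [4] proposed to minimize, over a class of reinforcements, the maximal gap produced by the worst force. This minimaxmax problem was pursued in [2], and was adapted to variable densities in [9] and to obstacles in [5]. These works seek good designs. We ask the opposite question, which seems to be new: *how bad can a reinforcement be, and what do the worst ones look like?*

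For narrow plates, moderately strong stiffeners and reinforcements symmetric with respect to the midspan, we find the sharp constant and characterize all asymptotically worst reinforcements and forces. No regularity is imposed on the competing sets.

The coupling of bending and twisting by oblique stiffeners is well known to aircraft designers [16]. Our contribution is its optimal bound. The classical optimal bounds for two-phase plates concern energies [12], whereas the coupling is an off-diagonal coefficient. It cannot be read off from the set of all effective tensors, since even the isotropic part of that set is not completely known [6]. We use the translation method of Murat–Tartar and Lurie–Cherkaev; see [14]. The closest works we know are those of Lurie [13], on non-self-adjoint layout problems for plates, and of Milton–Nguyen [15], who bound pairs of average stress and strain by means of determinants. The idea of treating a rotation as an additional field appears in [7, 15]; see [8] for plates. For the optimality of simple laminates at second order in the contrast, see [1]. Our bound is exact at finite contrast. It also has to cope with the free edges, on which the usual null Lagrangian $\det\nabla^2u$ leaves uncontrolled terms.

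Section 2 sets up the problem. The main results are stated in Section 3, and Section 4 examines their assumptions. Sections 5 to 8 contain the proofs, and Section 9 lists some open problems.

## 2. Variational Setting and the Maximaxmax Problem

Let $\Omega=]0,\pi[\times]-\ell,\ell[$. Fix the Poisson ratio $0<\sigma<1$ and the strength $d>0$ of the stiffener, and put $\beta:=1+d$. For symmetric $2\times2$ matrices $\kappa$, let
$$\mathbb C\kappa:=(1-\sigma)\kappa+\sigma(\operatorname{tr}\kappa)I .$$
Let $H^2_*(\Omega)$ be the space of functions in $H^2(\Omega)$ which vanish for $x\in\{0,\pi\}$. Given a measurable set $D\subset\Omega$ and a force $f$, the displacement $u_{f,D}\in H^2_*(\Omega)$ is defined by
$$\int_\Omega a\,\mathbb C\nabla^2u_{f,D}:\nabla^2v=\int_\Omega fv\quad\forall v\in H^2_*(\Omega),\qquad a:=1+d\chi_D. \tag{2.1}$$
This is the Euler–Lagrange equation of the energy $\mathbb E_1$ in [4]. With $\mathcal F:=\{f:\|f\|_{L^\infty}\le1\}$, we set
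$$\mathcal G_{f,D}(x):=u_{f,D}(x,\ell)-u_{f,D}(x,-\ell),\qquad \mathcal G^\infty_{f,D}:=\max_{[0,\pi]}|\mathcal G_{f,D}|,\qquad \mathcal G^\infty_D:=\sup_{f\in\mathcal F}\mathcal G^\infty_{f,D}.$$
The *maximaxmax problem* in a class $\mathcal D$ consists in finding
$$\mathcal W_\ell(\mathcal D):=\sup_{D\in\mathcal D}\mathcal G_D^\infty .$$
We consider the class $\mathcal A$ of all measurable subsets of $\Omega$ and the class $\mathcal S$ of those symmetric with respect to the *midspan* $x=\pi/2$. Symmetry with respect to the *midline* $y=0$ has a very different effect.

**Proposition 2.1.** *There exists $C=C(\sigma)$ such that $\mathcal G^\infty_{f,D}\le C\ell^2$ whenever $f\in\mathcal F$ and either $f$ is odd in $y$ or $D$ is symmetric with respect to the midline. In particular, $\mathcal G^\infty_\emptyset\le C\ell^2$.*

The proof is in Section 5.

## 3. Worst Reinforcements of Moderate Strength

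We need the functions
$$m(x):=\frac{x(\pi-x)}2,\qquad b(\theta):=1-\frac{d\theta}{1+d}-\frac1{1+d\theta}\quad(0\le\theta\le1).$$
The function $b$ is concave and attains its maximum $b_*:=(1-\beta^{-1/2})^2$ at $\theta_*:=1/(1+\sqrt\beta)$. We put
$$\gamma:=\frac{3\sqrt3}{16},\qquad G_*:=\gamma b_*\int_0^\pi m=\frac{\sqrt3\,\pi^3}{64}\,b_*,\qquad n^\pm:=\Big(\frac{\sqrt3}2,\pm\frac12\Big).$$
The admissible strengths are described by
$$R_\sigma:=\frac{5+3\sigma}{1+3\sigma},\qquad \rho:=\frac{1-\sigma}2R_\sigma,\qquad r_\sigma:=\min\Big\{R_\sigma,\ \tfrac34(1+\sigma)\Big(\rho+\sqrt{\rho^2+\tfrac43}\Big)\Big\}.$$

**Theorem 3.1.** *If $1+d\le r_\sigma^2$, then*
$$\lim_{\ell\to0}\frac{\mathcal W_\ell(\mathcal S)}{\ell}=G_* .$$
*Moreover, for every $d>0$ one has $\mathcal G^\infty_{f,D_\ell}/\ell\to G_*$ for the force $f\equiv-1$ and the chevrons*
$$D_\ell:=\Big\{(x,y)\in\Omega:\ \tfrac{\sqrt3}2\min\{x,\pi-x\}+\tfrac12y\in\varepsilon_\ell\big(\mathbb Z+]0,\theta_*[\big)\Big\},\qquad 0<\varepsilon_\ell=o(\ell). \tag{3.1}$$

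We shall see that $r_\sigma^2>3$ for all $\sigma$, so the value $d=2$ used in [4] is always covered. For $\sigma=0.2$ the assumption reads $d\le7.37\ldots$

As an indication of size, take $\ell=\pi/150$, $\sigma=0.2$ and $d=2$. The leading term $G_*\ell$ is about $3.1\cdot10^{-3}$. This is nine times the gap $3.4\cdot10^{-4}$ of the unreinforced plate under the force $y/|y|$, obtained by rescaling [9, Table 1].

In the last section of [4] it is conjectured that $\pm y/|y|$ are the worst forces in $\mathcal F$ for every $D$. Proposition 2.1 and Theorem 3.1 disprove this for the model (2.1).

**Corollary 3.1.** *For every $d>0$ and all small $\ell$, the forces $\pm y/|y|$ do not maximize $\mathcal G^\infty_{f,D_\ell}$ in $\mathcal F$, and $\mathcal G^\infty_{D_\ell}\ge c\,\ell^{-1}\mathcal G^\infty_\emptyset$ with $c=c(\sigma,d)>0$.*

Next we show that chevrons are essentially the only worst designs. Let $\Omega':=\Omega\cap\{x<\pi/2\}$ and
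$$\operatorname{def}(D):=\min_\pm\ \inf_{g\in H^1_0(\Omega')}\frac1{|\Omega'|}\int_{\Omega'}\big|\nabla g-(\chi_D-\theta_*)n^\pm\big|^2 .$$
This defect measures how far $D\cap\Omega'$ is from a fine family of ribs with density $\theta_*$ and normal $n^\pm$, that is, at $60^\circ$ to the axis.

**Theorem 3.2.** *Let $1+d<r_\sigma^2$, $\ell_j\to0$ and $D_j\in\mathcal S$. Then $\mathcal G^\infty_{D_j}/\ell_j\to G_*$ if and only if $\operatorname{def}(D_j)\to0$. Furthermore, if $f_j\in\mathcal F$ and $\mathcal G^\infty_{f_j,D_j}/\ell_j\to G_*$, then*
$$\min_\pm\frac1{|\Omega|}\int_\Omega|f_j\pm1|\to0 .$$

Hence the worst force is asymptotically uniform, like the weight of the deck, and exerts no torque about the axis.

In a smaller range of strengths we may also prescribe the amount of stiff material, as is done in [4].

**Theorem 3.3.** *Let $1+d\le r_\sigma$, $0<\theta_0<1$ and $\mathcal S_{\theta_0}:=\{D\in\mathcal S:|D|=\theta_0|\Omega|\}$. Then*
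$$\lim_{\ell\to0}\frac{\mathcal W_\ell(\mathcal S_{\theta_0})}\ell=\gamma\,\sup\Big\{\int_0^\pi b(\theta(x))\,m(x)\,dx:\ 0\le\theta\le1,\ \int_0^\pi\theta=\pi\theta_0\Big\}.$$

These theorems are proved in Section 8.

## 4. Strong and Non-Symmetric Reinforcements

Both assumptions of Theorem 3.1 affect the constant, but not the order of magnitude. Let
$$\gamma_\sigma:=\frac1{2\sqrt{2(1-\sigma)(1-\sigma^2)}}>\gamma .$$

**Theorem 4.1.** *For every $d>0$,*
$$G_*\le\liminf_{\ell\to0}\frac{\mathcal W_\ell(\mathcal S)}\ell\le\limsup_{\ell\to0}\frac{\mathcal W_\ell(\mathcal S)}\ell\le\frac{\gamma_\sigma}{\gamma}\,G_* .$$
*The first inequality is strict if $1+d>R_\sigma^2$. The upper bound is sharp as $d\to\infty$, in the sense that the lower limit above tends to $\pi^3\gamma_\sigma/12$.*

For $\sigma=0.2$, the formula in Theorem 3.1 is therefore true for $d\le7.37$ and false for $d>11.25$. In the latter range a chevron becomes more harmful if its ribs stop slightly short of the free edges.

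**Theorem 4.2.** *If $1+d\le r_\sigma^2$, then*
$$G_*<\liminf_{\ell\to0}\frac{\mathcal W_\ell(\mathcal A)}\ell\le\limsup_{\ell\to0}\frac{\mathcal W_\ell(\mathcal A)}\ell\le\bigg[1+\frac32\Big(\frac{\sqrt\beta-1}{\sqrt\beta+1}\Big)^2\bigg]G_* .$$
*For arbitrary $d>0$ the same holds with the last term multiplied by $\gamma_\sigma/\gamma$.*

Thus the unrestricted problem breaks the midspan symmetry, although for $d=2$ the gain is below $11\%$. The proofs are again in Section 8.

## 5. Reduction to Pure Bending and Pure Torsion

We write
$$\langle h\rangle:=\frac1{2\ell}\int_\Omega h,\qquad \|h\|^2:=\langle|h|^2\rangle,\qquad \overline h(x):=\frac1{2\ell}\int_{-\ell}^\ell h(x,y)\,dy,$$
and we use the matrices
$$B=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad T=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Constants $C$ do not depend on $\ell$, $D$ or $f\in\mathcal F$.

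It is convenient to let the right end of the plate rotate. Put $V:=H^2_*(\Omega)\oplus\mathbb R\,xy$ and, for $v\in V$,
$$\Theta_v(z):=\frac{v(z,\ell)-v(z,-\ell)}{2\ell}=\int_0^z\overline{v_{xy}}\,dx. \tag{5.1}$$
Then $v(\pi,y)=\Theta_v(\pi)y$, so that $v\in H^2_*(\Omega)$ exactly when $\Theta_v(\pi)=0$.

*Proof of Proposition 2.1.* For $v\in V$ we have $v(x,y)-v(x,y')=\int_0^x\int_{y'}^yv_{xy}$, whence $|v-\overline v|\le2\ell\sqrt\pi\,\|v_{xy}\|$. It follows that
$$|\langle(f-\overline f)v\rangle|=|\langle f(v-\overline v)\rangle|\le C\ell\|\nabla^2v\| .$$
By (2.1), $\|\nabla^2(u_{f,D}-u_{\overline f,D})\|\le C\ell$. Then (5.1) gives
$$|\mathcal G_{f,D}-\mathcal G_{\overline f,D}|\le C\ell^2. \tag{5.2}$$
If $f$ is odd, then $\overline f=0$. If $D$ is symmetric with respect to the midline, then $u_{\overline f,D}$ is even in $y$. In both cases $\mathcal G_{\overline f,D}=0$. ∎

Let $\mu_f''=\overline f$ with $\mu_f(0)=\mu_f(\pi)=0$. Then $|\mu_f|\le m$, $|\mu_f'|\le\pi$, and $\langle\overline fv\rangle=\langle\mu_fv_{xx}\rangle$ for all $v\in V$. Since $V$ contains no nonzero affine function, the problem
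$$w\in V,\qquad\big\langle(a\,\mathbb C\nabla^2w-\mu K):\nabla^2v\big\rangle=0\quad\forall v\in V \tag{5.3}$$
is uniquely solvable. We call $U$ its solution for $(\mu,K)=(\mu_f,B)$ and $Z$ its solution for $(\mu,K)=(1,T)$. Both satisfy $\|\nabla^2w\|\le C$. As $\langle T:\nabla^2v\rangle=\Theta_v(\pi)$, we have $\Theta_Z(\pi)>0$ and
$$u_{\overline f,D}=U-\frac{\Theta_U(\pi)}{\Theta_Z(\pi)}\,Z. \tag{5.4}$$
If $D\in\mathcal S$, the involution $v\mapsto\Theta_v(\pi)y-v(\pi-x,y)$ of $V$ preserves the problem solved by $Z$. Therefore it fixes $Z$, and
$$\Theta_Z(\pi/2)=\tfrac12\Theta_Z(\pi)\qquad(D\in\mathcal S). \tag{5.5}$$

By a *null expression* $\mathcal N(\kappa,\Sigma,\mu)$ we mean a linear combination, with constant coefficients, of $\det\Sigma$ and of the entries of the matrices $\Sigma\kappa$ and $\mu\Sigma$. The next lemma shows that such expressions are negligible in spite of the free edges.

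**Lemma 5.1.** *Let $w$ be $U$ or $Z$. There exist $\omega\in L^2(\Omega)$ and $\psi_1,\psi_2\in H^1(\Omega)$, with $\psi_i=0$ for $y=\pm\ell$, such that*
$$\Sigma:=a\,\mathbb C\nabla^2w-\mu K+\omega J=\begin{pmatrix}\partial_y\psi_1&-\partial_x\psi_1\\ \partial_y\psi_2&-\partial_x\psi_2\end{pmatrix},\qquad\|\Sigma\|\le C,\quad\|\psi_i\|\le C\ell .$$
*For every null expression $\mathcal N$ and every $\phi=\phi(x)\in C^1_c(]0,\pi[)$, one has $\langle\phi\,\mathcal N(\nabla^2w,\Sigma,\mu)\rangle=O(\ell)$, uniformly in $D$ and $f$.*

*Proof.* Let $E:=a\,\mathbb C\nabla^2w-\mu K$. Let $X$ be the space of $\Phi\in H^1(\Omega;\mathbb R^2)$ such that $\Phi_2$ vanishes for $x=0$ and is constant for $x=\pi$. Consider the operator
$$\Phi\mapsto J:\nabla\Phi=\partial_y\Phi_1-\partial_x\Phi_2 .$$
It maps $X$ onto $L^2(\Omega)$. Indeed, $\Phi=(y,0)$ gives the constants, and every $L^2$ function of mean zero is the divergence, hence also the curl, of a field in $H^1_0$ [11, Chapter I].

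An element of the kernel is the gradient of a function which belongs to $V$ up to an affine function. By (5.3), the functional $\Phi\mapsto\int E:\nabla\Phi$ vanishes on the kernel. The closed range theorem then provides $\omega\in L^2(\Omega)$ such that
$$\int_\Omega(E+\omega J):\nabla\Phi=0\qquad\forall\Phi\in X .$$

The rows of $\Sigma=E+\omega J$ are thus divergence free and have stream functions $\psi_1,\psi_2$. Since $\Phi_1$ is arbitrary, we may take $\psi_1\in H^1_0(\Omega)$. Since $\Phi_2$ is arbitrary along the free edges, $\psi_2$ is constant on each of them. The choice $\Phi=(0,x)$ shows that the two constants agree, and we take them equal to zero.

From $\psi_1\in H_0^1(\Omega)$ we get $0=\langle\det\Sigma\rangle=\langle\det E\rangle+\|\omega\|^2$. Hence $\|\Sigma\|\le C$, and $\|\psi_i\|\le2\ell\|\partial_y\psi_i\|\le C\ell$.

Finally, for $g\in H^1(\Omega)$ an integration by parts gives
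$$\big|\langle\phi\,(\partial_y\psi_i\,g_x-\partial_x\psi_i\,g_y)\rangle\big|=|\langle\phi'\psi_i\,g_y\rangle|\le C\ell\,\|\phi'\|_{L^\infty}\|\nabla g\| .$$
The choices $g=w_x,w_y$ handle $\Sigma\nabla^2w$, and $g=\psi_2$ handles $\det\Sigma$. The choices $g=x,y$, with $\phi\mu$ in place of $\phi$, handle $\mu\Sigma$. ∎

## 6. Upper Bounds for the Rate of Twist

The following algebraic inequality is the core of the paper. Let
$$n:=n^+,\qquad N:=n\otimes n,\qquad \Sigma^*:=\mathbb CN-\tfrac43B+\tfrac1{\sqrt3}J .$$

**Lemma 6.1.** *Let $A\in[1,\beta]$ satisfy $\max\{A,\beta/A\}\le r_\sigma$. There exist a null expression $\mathcal N$ and $\delta\ge0$ such that*
$$\mu\kappa_{12}+\delta\Big|\Sigma-\tfrac34\mu\Big(1-\frac aA\Big)\Sigma^*\Big|^2\le\gamma\,\frac{(a-A)^2}{aA^2}\,\mu^2+\mathcal N(\kappa,\Sigma,\mu) \tag{6.1}$$
*whenever $a\in\{1,\beta\}$, $\kappa$ is symmetric, $\mu,\omega\in\mathbb R$ and $\Sigma=a\,\mathbb C\kappa-\mu B+\omega J$. If $\max\{A,\beta/A\}<r_\sigma$, one can take $\delta>0$.*

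*Proof.* By homogeneity and continuity we may assume $\mu=1$. Multiplying $a$ and $A$ by $A/\beta$, and dividing $\kappa$ by the same number, changes neither $\Sigma$ nor the form of the claim. We may therefore assume that
$$a\in\{a_1,a_2\}\subset[1/r_\sigma,r_\sigma],\qquad A=a_1a_2 .$$
Then the number $h:=\frac1a+\frac aA-\frac1A-1$ is the same for both values of $a$. We use the null expression
$$Q(\kappa,\Sigma):=\det\Sigma+\rho\operatorname{tr}(\Sigma\kappa)-\tfrac2{\sqrt3}\,J:(\Sigma\kappa).$$

*Step 1: positivity.* Let $\xi\pm\zeta$ be the eigenvalues of $\kappa$. Those of $\mathbb C\kappa$ are $(1+\sigma)\xi\pm(1-\sigma)\zeta$, and the product $(\mathbb C\kappa)\kappa$ is symmetric. Hence
$$\begin{aligned}Q(\kappa,a\,\mathbb C\kappa+\omega J)={}&\Big(\omega-\frac{2\xi}{\sqrt3}\Big)^2+\Big[(1+\sigma)^2a^2+2\rho(1+\sigma)a-\frac43\Big]\xi^2\\&+(1-\sigma)^2a\,(R_\sigma-a)\,\zeta^2 .\end{aligned} \tag{6.2}$$
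By the definition of $r_\sigma$, this form in $(\kappa,\omega)$ is nonnegative for $a\in[1/r_\sigma,r_\sigma]$, and positive definite in the interior of that interval.

*Step 2: a translation formula.* The form $Q$ is invariant under rotations. In the frame $n$, $\tau:=(-\frac12,\frac{\sqrt3}2)$ we have
$$N=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\Sigma^*=\begin{pmatrix}0&2/\sqrt3\\0&\sigma-\frac13\end{pmatrix},$$
so that $\det\Sigma^*=0$ and $\Sigma^*N=0$. Put
$$k:=\rho+\sigma-\frac13=\frac{13-6\sigma+9\sigma^2}{6(1+3\sigma)}>0 .$$
The derivative of $Q$ at $(N,\Sigma^*)$ in an arbitrary direction $(\kappa,\Sigma)$ equals
$$k\,\Sigma_{nn}+\tfrac2{\sqrt3}k\,\kappa_{n\tau}+\big[\rho(\sigma-\tfrac13)-\tfrac43\big]\kappa_{\tau\tau}.$$
The value of $\rho$ is chosen so that the last bracket equals $-(1+\sigma)k$. Moreover,
$$\mathbb C\kappa:N=\kappa_{nn}+\sigma\kappa_{\tau\tau},\qquad \tfrac4{\sqrt3}\kappa_{12}=\kappa_{nn}-\kappa_{\tau\tau}+\tfrac2{\sqrt3}\kappa_{n\tau}.$$
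Consequently, for all $t\in\mathbb R$,
$$Q(\kappa-tN,\Sigma-t\Sigma^*)=Q(\kappa,\Sigma)-kt\Big(\Sigma:N-\mathbb C\kappa:N+\tfrac4{\sqrt3}\kappa_{12}\Big). \tag{6.3}$$

*Step 3: conclusion.* Now let $\Sigma=a\,\mathbb C\kappa-B+\omega J$, and set
$$t:=\tfrac34\Big(1-\frac aA\Big),\qquad\kappa^0:=\frac1A\mathbb C^{-1}B+\tfrac34hN .$$
The matrix $\kappa^0$ does not depend on $a$. Since $\frac34h+t=\frac34(\frac1a-\frac1A)$, we have
$$\Sigma-t\Sigma^*=a\,\mathbb C(\kappa-\kappa^0-tN)+\big(\omega-t/\sqrt3\big)J .$$
By Step 1, $Q_0:=Q(\kappa-\kappa^0-tN,\Sigma-t\Sigma^*)$ is nonnegative. In the strict case it dominates a positive multiple of $|\Sigma-t\Sigma^*|^2$.

Apply (6.3) to $\kappa-\kappa^0$ and use $\Sigma:N=a\,\mathbb C\kappa:N-\frac34$. This gives
$$Q_0=Q(\kappa-\kappa^0,\Sigma)-\tfrac34k\Big(1-\frac aA\Big)\Big[(a-1)\,\mathbb C\kappa:N+\tfrac4{\sqrt3}\kappa_{12}-\tfrac34\Big(1-\frac1A\Big)\Big].$$
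We insert the identities
$$\Big(1-\frac aA\Big)(a-1)=-ah,\qquad a\kappa_{12}=\frac{\Sigma:T}{1-\sigma},\qquad h+\Big(1-\frac aA\Big)\Big(1-\frac1A\Big)=\frac{(a-A)^2}{aA^2},$$
and divide by $\sqrt3k$. The result is
$$\kappa_{12}+\frac{Q_0}{\sqrt3k}=\frac{3\sqrt3}{16}\frac{(a-A)^2}{aA^2}+\frac{Q(\kappa-\kappa^0,\Sigma)}{\sqrt3k}+\frac{\sqrt3h}4\,\Sigma:N+\frac{\Sigma:T}{(1-\sigma)A}.$$
The last three terms form a null expression whose coefficients do not depend on $a$. ∎

Conjugating $\kappa$ and $\Sigma$ by $\operatorname{diag}(1,-1)$, we see that (6.1) also holds for $-\mu\kappa_{12}$, with $\delta=0$ and another null expression.

We can also check that $r_\sigma^2>3$. We have $R_\sigma>2$, hence $\rho>1-\sigma$. At $a=1/\sqrt3$ the square bracket in (6.2) therefore exceeds $\frac{1-\sigma}3\big(2\sqrt3(1+\sigma)-3-\sigma\big)>0$.

For arbitrary $d$ we use a pointwise form of the classical Voigt–Reuss bounds. Write $|K|_*^2:=\mathbb C^{-1}K:K$. The matrices $B$ and $T$ are orthogonal for this norm, with
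$$|B|_*^2=\frac1{1-\sigma^2},\qquad |T|_*^2=s_0:=\frac1{2(1-\sigma)} .$$

**Lemma 6.2.** *Let $K,K'$ be symmetric, $a,A>0$ and $\Sigma=a\,\mathbb C\kappa-\mu K+\omega J$. Then*
$$\mu K':\kappa\le\frac{\mu^2}4\Big[\frac{|K+K'|_*^2}a+\frac{a-2A}{A^2}|K-K'|_*^2\Big]+\Sigma:\Big(\kappa-\frac\mu A\mathbb C^{-1}(K-K')\Big).$$

*Proof.* The right-hand side minus the left-hand side equals $a\big|\mathbb C\kappa-\mu\frac{K+K'}{2a}-\mu\frac{K-K'}{2A}\big|_*^2$. ∎

Consider now any sequences $\ell_j\to0$, $D_j\in\mathcal A$ and $f_j\in\mathcal F$. Along a subsequence,
$$\mu_{f_j}\to\mu\ \text{ uniformly},\qquad\overline{\chi_{D_j}}\rightharpoonup\theta,\quad\Theta_{U_j}'\rightharpoonup p,\quad\Theta'_{Z_j}\rightharpoonup q\ \text{ in }L^2(]0,\pi[). \tag{6.4}$$
Here $p$ is the rate of twist caused by bending, and $q$ the one caused by a constant torque. From now on we pass to such subsequences without further mention.

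**Proposition 6.1.** *Almost everywhere in $]0,\pi[$:*

1. *$s_0/\beta\le q\le s_0$ and $|p|\le\gamma_\sigma b_*|\mu|$;*
2. *if $\beta\le r_\sigma^2$, then $|p|\le\gamma b_*|\mu|$;*
3. *if $\beta\le r_\sigma$, then $|p|\le\gamma b(\theta)|\mu|$.*

*Proof.* In each case we multiply a pointwise inequality by $0\le\phi\in C^1_c(]0,\pi[)$, apply $\langle\cdot\rangle$, and let $j\to\infty$. The null expressions disappear by Lemma 5.1.

For $Z_j$, Lemma 6.2 with $K'=\pm T$ and $A=\beta$ gives the bounds on $q$.

For $U_j$ we have $(1-\sigma)|\kappa|^2\le a\,\mathbb C\kappa:\kappa=\mu\kappa_{11}+\Sigma:\kappa$. Young's inequality, Jensen's inequality and weak lower semicontinuity yield $p^2\le C\mu^2$. It is therefore enough to estimate $|\mu p|$.

If $A=\sqrt\beta$, then $(a-A)^2/(aA^2)=b_*$ for both values of $a$. Lemma 6.2 with $K'=\pm(|B|_*/|T|_*)T$ gives
$$|\mu p|\le\tfrac12|B|_*|T|_*\,b_*\mu^2=\gamma_\sigma b_*\mu^2,$$
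and Lemma 6.1 gives statement 2.

If $\beta\le r_\sigma$, Lemma 6.1 applies to every $A\in[1,\beta]$. Using a countable dense set of values, we obtain, for a.e. $x$ and all such $A$,
$$|\mu p|\le\gamma\mu^2\Big(1-\frac{d\theta}\beta-\frac2A+\frac{1+d\theta}{A^2}\Big).$$
The choice $A=1+d\theta(x)$ proves statement 3. ∎

Put $c(z):=\int_0^zq\big/\int_0^\pi q$. This function increases strictly from $0$ to $1$. By (5.2) and (5.4), $\mathcal G_{f_j,D_j}/\ell_j$ converges uniformly to
$$\Gamma(z):=2(1-c(z))\int_0^zp-2c(z)\int_z^\pi p .$$
Hence, if $|p|\le P$ for some function $P$,
$$|\Gamma(z)|\le\int_0^\pi P+(1-2c(z))\Big(\int_0^zP-\int_z^\pi P\Big). \tag{6.5}$$
For $0<z<\pi$, equality holds exactly when, up to a global sign, $p=P$ on $]0,z[$ and $p=-P$ on $]z,\pi[$.

## 7. The Effect of Fine Ribs

Let $w_j$ be $U_j$ or $Z_j$. We regard all fields as functions of $(x,s)\in]0,\pi[\times]-1,1[$, where $s=y/\ell_j$, while $\nabla$ still refers to $(x,y)$. Let $\kappa$ and $M$ be weak $L^2$ limits of $\kappa_j:=\nabla^2w_j$ and $M_j:=a_j\mathbb C\kappa_j$. Then
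$$\partial_s\kappa_{11}=\partial_s\kappa_{12}=0,\qquad M_{22}=0,\qquad\overline M=\mu K. \tag{7.1}$$
The first relations follow from $\partial_s(\kappa_j)_{1i}=\ell_j\partial_x(\kappa_j)_{2i}$. The others follow from Lemma 5.1, because the $\psi_i$ tend to zero and vanish on the free edges. In particular, $\kappa_{12}=p$ for $U_j$ and $\kappa_{12}=q$ for $Z_j$.

Let $\mathcal R$ be a rectangle in the variables $(x,s)$, let $\nu$ be a unit vector and let $\theta\in[0,1]$ be a constant. We say that $(D_j)$ is *ribbed in $\mathcal R$ with normal $\nu$ and density $\theta$* if there are $H^1$ functions $g_j$ such that, with norms restricted to $\mathcal R$,
$$\|g_j\|=o(\ell_j),\qquad\|\nabla g_j-(\chi_{D_j}-\theta)\nu\|\to0 .$$
Parallel ribs with period $o(\ell_j)$ have this property: take for $g_j$ a sawtooth function of $\nu\cdot(x,y)$. The property persists if $D_j$ is modified on a set of measure $o(\ell_j)$.

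The next statement is the classical lamination formula [12, 14]. We prove it because here the domains degenerate.

**Lemma 7.1.** *If $(D_j)$ is ribbed in $\mathcal R$ with normal $\nu$ and density $\theta$, then*
$$\kappa=\frac{\mathbb C^{-1}M}{1+d\theta}+b(\theta)\,(M\nu\cdot\nu)\,\nu\otimes\nu\qquad\text{in }\mathcal R .$$

*Proof.* Let $\tau=(-\nu_2,\nu_1)$, $\phi\in C^1_c(\mathcal R)$ and $\|\nabla h_j\|\le C$. As $|\nabla\phi|=O(1/\ell_j)$,
$$\langle\phi\,(\chi_{D_j}-\theta)\,\partial_\tau h_j\rangle=\langle\phi\det(\nabla g_j,\nabla h_j)\rangle+o(1)=-\langle g_j\det(\nabla\phi,\nabla h_j)\rangle+o(1)\to0 .$$
We take for $h_j$ a linear function, the first derivatives of $w_j$, and the functions $\psi_i$. It follows that $\chi_{D_j}-\theta$ and its products with $\kappa_j\tau$ and with $M_j\nu\cdot\nu$ tend weakly to zero in $\mathcal R$.

Let $\Pi\kappa:=\kappa-(\mathbb C\kappa\,\nu\cdot\nu)\,\nu\otimes\nu$. Since $\Pi(\nu\otimes\nu)=0$, the matrix $\Pi\kappa$ depends only on $\kappa\tau$. Both $a_j$ and $1/a_j$ are affine in $\chi_{D_j}$, so we may pass to the limit in
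$$\kappa_j=\Pi\kappa_j+a_j^{-1}(M_j\nu\cdot\nu)\,\nu\otimes\nu,\qquad\mathbb C^{-1}M_j=a_j\Pi\kappa_j+(M_j\nu\cdot\nu)\,\nu\otimes\nu .$$
In the limit $a_j$ is replaced by $1+d\theta$ and $a_j^{-1}$ by $1-d\theta/\beta$. Eliminating $\Pi\kappa$ gives the claim. ∎

We need two configurations.

*Ribs across the whole width.* If $\mathcal R=I\times]-1,1[$ and $\nu=n^\pm$, we average the formula in $s$ and use (7.1). On the interval $I$ we get
$$p=\pm\gamma b(\theta)\mu,\qquad q=e(\theta):=\frac{s_0}{1+d\theta}+\frac3{16}b(\theta). \tag{7.2}$$

*Ribs in a central band.* Let $\mathcal R=I\times]-\eta,\eta[$ with $0<\eta\le1$, let $\nu_1\ne0$, and leave the rest of $I\times]-1,1[$ unreinforced. Put
$$A:=1+d\theta,\qquad v:=\nu_1\nu,\qquad S:=\operatorname{diag}\Big(\frac1{1-\sigma^2},s_0\Big),\qquad\Delta:=S^{-1}v\cdot v .$$
For $w_j=U_j$, let $\xi:=(\kappa_{11},\kappa_{12})$ and $\lambda:=(M_{11},2M_{12})$. As $M_{22}=0$, we have $\xi=(A^{-1}S+b(\theta)\,v\otimes v)\lambda$ in the band and $\xi=S\lambda$ outside it. By (7.1), $\xi$ does not depend on $s$ and $\overline\lambda=(\mu,0)$. In terms of the projection $\Pi_0:=\Delta^{-1}v\otimes S^{-1}v$, this gives
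$$S\overline\lambda=\alpha_1(\xi-\Pi_0\xi)+\alpha_2\Pi_0\xi,\qquad\alpha_1:=1-\eta+\eta A,\quad\alpha_2:=1-\eta+\frac{\eta}{A^{-1}+b(\theta)\Delta}.$$
Solving for $\xi_2=p$, we find on $I$
$$p=\frac{\nu_1^3\nu_2}\Delta\Big(\frac1{\alpha_2}-\frac1{\alpha_1}\Big)\mu. \tag{7.3}$$

## 8. Proofs of the Main Results

*Proof of Theorem 3.1.* Let $\ell_j\to0$, $D_j\in\mathcal S$ and $f_j\in\mathcal F$. By (5.5), $c(\pi/2)=\frac12$. If $P$ is symmetric about $\pi/2$, the last term of (6.5) is therefore nonpositive, and
$$\max_{[0,\pi]}|\Gamma|\le\int_0^\pi P. \tag{8.1}$$
Proposition 6.1 allows $P=\gamma b_*m$, which gives the upper bound $G_*$.

For the chevrons (3.1) and $f\equiv-1$ we have $\mu=m$. For any $d>0$, (7.2) gives $p=\gamma b_*m$ on the left half and $p=-\gamma b_*m$ on the right half. Hence $\max|\Gamma|=\Gamma(\pi/2)=G_*$. ∎

*Proof of Theorem 3.2.* It suffices to argue along subsequences. Suppose first that $\operatorname{def}(D_j)\to0$, say with the sign $+$, and let $g_j\in H^1_0(\Omega')$ be almost minimizing. Then $\|\partial_\tau g_j\|\to0$ for $\tau\perp n^+$. Segments in $\Omega'$ parallel to $\tau$ have length at most $4\ell_j/\sqrt3$, so the Poincaré inequality gives $\|g_j\|=o(\ell_j)$. Thus $(D_j)$ is ribbed in each half of the plate, and we conclude as for the chevrons.

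Conversely, let $\mathcal G^\infty_{f_j,D_j}/\ell_j\to G_*$ with $f_j\in\mathcal F$. For $P=\gamma b_*m$, the last term of (6.5) is negative unless $z=\pi/2$. So equality holds in (6.5) at $z=\pi/2$. Since $|p|\le\gamma b_*|\mu|$ and $|\mu|\le m$, this forces $\mu=\pm m$. After changing the sign of $f_j$ and reflecting in $y$ if necessary, we have
$$\mu=m,\qquad p=\gamma b_*m\quad\text{on }]0,\pi/2[ .$$
Then $\overline{f_j}\rightharpoonup m''=-1$. As $f_j+1\ge0$, we obtain $\langle|f_j+1|\rangle\to0$.

Now integrate (6.1), with $A=\sqrt\beta$ and $\delta>0$, against $0\le\phi\in C^1_c(]0,\pi/2[)$. The first terms on the two sides have the same limit, whence
$$\Big\langle\phi\,\Big|\Sigma_j+\frac{3d}{4\sqrt\beta}\,m\,(\chi_{D_j}-\theta_*)\Sigma^*\Big|^2\Big\rangle\to0 .$$
In Cartesian coordinates the first row of $\Sigma^*$ is $\frac{7-3\sigma}6(-n_2,n_1)$. With $L:=(7-3\sigma)d/(8\sqrt\beta)$, it follows that
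$$\big\langle\phi\,|\nabla\psi_{1,j}-Lm(\chi_{D_j}-\theta_*)n|^2\big\rangle\to0 .$$
Take $0\le\phi\le1$ and $g_j:=\phi\,\psi_{1,j}/(Lm)\in H^1_0(\Omega')$. Since $\|\psi_{1,j}\|\to0$,
$$\limsup_j\operatorname{def}(D_j)\le\frac2\pi\int_0^{\pi/2}(1-\phi)^2 .$$
The right-hand side can be made arbitrarily small. ∎

*Proof of Theorem 3.3.* If $D_j\in\mathcal S_{\theta_0}$, the limit $\theta$ in (6.4) is symmetric and has mean $\theta_0$. The upper bound follows from Proposition 6.1 and (8.1) with $P=\gamma b(\theta)m$.

By concavity and approximation, the supremum in the statement may be restricted to symmetric step functions $\theta$. Given one of them, place on each step ribs of density $\theta$ and period $\ell_j^2$, with normal $n^+$ in the left half, and reflect across the midspan. A symmetric correction of measure $o(\ell_j)$ enforces the area constraint. For $f\equiv-1$, (7.2) yields $\Gamma(\pi/2)=\gamma\int_0^\pi b(\theta)m$. ∎

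*Proof of Theorem 4.1.* The lower bound comes from the chevrons. The upper bound is (8.1) with $P=\gamma_\sigma b_*m$.

For the remaining claims, use a central band of ribs in the left half, its mirror image in the right half, and $f\equiv-1$. By (7.3),
$$\liminf_{\ell\to0}\frac{\mathcal W_\ell(\mathcal S)}\ell\ge\frac{\pi^3}{12}\,\frac{\nu_1^3\nu_2}\Delta\Big(\frac1{\alpha_2}-\frac1{\alpha_1}\Big). \tag{8.2}$$

First take $\nu=n^+$ and $\theta=\theta_*$, so that $A=\sqrt\beta$ and $\Delta=1-(1+3\sigma)^2/16$. At $\eta=1$ the right-hand side of (8.2) equals $G_*$, and
$$\frac{\partial}{\partial\eta}\Big(\frac1{\alpha_2}-\frac1{\alpha_1}\Big)\Big|_{\eta=1}=b_*\Delta\Big(\frac2{\sqrt\beta}+b_*\Delta-1\Big)=\frac{b_*\Delta}\beta\Big(1-\frac{(1+3\sigma)^2}{16}(\sqrt\beta-1)^2\Big).$$
This is negative when $\sqrt\beta>R_\sigma$. In that case a value of $\eta$ slightly below $1$ gives more than $G_*$.

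Next take $\theta=\frac12$, $\eta=d^{-1/2}$ and $\nu_2/\nu_1=\sqrt{(1+\sigma)/2}$. Then $\nu_1^3\nu_2/\Delta=\gamma_\sigma$. As $d\to\infty$ we have $b(\frac12)\to\frac12$, $\alpha_1\to\infty$ and $\alpha_2\to1$. The right-hand side of (8.2) tends to $\pi^3\gamma_\sigma/12$, and so does the upper bound. ∎

*Proof of Theorem 4.2.* For the upper bound we use (6.5) with $P=\gamma b_*m$, or with $P=\gamma_\sigma b_*m$ for general $d$. Write $z=\frac\pi2(1+t)$. We treat $0\le t<1$, the other case being symmetric. We have
$$0\le\int_0^zm-\int_z^\pi m=\frac{3t-t^3}2\int_0^\pi m\le\frac{3t}2\int_0^\pi m .$$
The bounds on $q$ imply
$$1-2c(z)\le\frac{\beta(1-t)-(1+t)}{\beta(1-t)+(1+t)}=\tanh\big(\tfrac12\log\beta-\operatorname{artanh}t\big).$$
Since $\tanh$ is log-concave on $]0,\infty[$,
$$t\,(1-2c(z))\le\tanh^2\big(\tfrac14\log\beta\big)=\Big(\frac{\sqrt\beta-1}{\sqrt\beta+1}\Big)^2 .$$
The upper bound follows.

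For the strict lower bound, note that $b'(\theta_*)=0$, so that $e'(\theta_*)<0$ in (7.2). Let $h$ be a step function supported in $]0,\pi/2[$ with $\int h=-3e(\theta_*)/e'(\theta_*)$. For small $\epsilon>0$, put $\theta:=\theta_*+\epsilon h$ and $z:=\frac\pi2+\epsilon$. Take $f\equiv-1$ and ribs of density $\theta$, with normal $n^+$ for $x<z$ and $n^-$ for $x>z$.

By (7.2), equality holds in (6.5) with $P=\gamma b(\theta)m$, and $q=e(\theta)$. Expanding in $\epsilon$, we find
$$1-2c(z)=\frac\epsilon\pi+O(\epsilon^2),\qquad\int_0^zP-\int_z^\pi P=\frac{\pi^2}4\gamma b_*\epsilon+O(\epsilon^2).$$
Therefore
$$\Gamma(z)=G_*+\gamma\epsilon^2\Big(\frac{\pi b_*}4+\frac{b''(\theta_*)}2\int_0^\pi h^2m\Big)+O(\epsilon^3).$$
Because $\int_0^{\pi/2}m^{-1}=\infty$, we can make $\int h^2m$ arbitrarily small while keeping $\int h$ fixed: it suffices to approximate by step functions a multiple of $m^{-1}\chi_{]x_0,1[}$ with $x_0$ small. For such $h$ and small $\epsilon$ we get $\Gamma(z)>G_*$. ∎

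## 9. Conclusions and Open Problems

Stiffening a narrow plate can multiply its worst torsional displacement by a factor of order at least $1/\ell$, whatever the strength of the stiffener. Symmetry with respect to the midline keeps the gap at $O(\ell^2)$, while symmetry with respect to the midspan does not. In the latter class, and for $1+d<r_\sigma^2$, the asymptotically worst designs are fine ribs at $60^\circ$ under a uniform load.

The sharp constant in $\mathcal S$ remains unknown for finite $1+d>r_\sigma^2$. Theorems 3.1 and 4.1 suggest a single transition.

**Conjecture 9.1.** *There exists $\beta_\sigma\in[r_\sigma^2,R_\sigma^2]$ such that $\mathcal W_\ell(\mathcal S)/\ell\to G_*$ if and only if $1+d\le\beta_\sigma$.*

We also have only the bounds of Theorem 4.2 in the class $\mathcal A$. Its exact constant seems to require a joint description of the two rates $p$ and $q$. Finally, it would be useful to have a rate of convergence in Theorem 3.1, and to know the worst design among trusses whose members have thickness and spacing comparable to $\ell$.
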